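\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{times}
\usepackage{url}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\lb}{\mathsf{LB}}
\newcommand{\ub}{\mathsf{UB}}
\newcommand{\lp}{\mathsf{LP}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\Ot}{\widetilde{O}}

\title{Defending with Shared Resources:\\ Short Proofs of Hardness and $2$-Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the network defending problem of Li, Tran-Thanh and Wu, in which neighboring nodes share defending resources and an attack may spread beyond its target.
Their main result is that the problem is \NP-hard, and that a polynomial time algorithm with twice the resource does as well as the optimum.
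We give short proofs of both statements.
The hardness proof replaces each vertex of a vertex cover instance by a path on three nodes.
It also shows that the factor $2$ is optimal under the Unique Games Conjecture.
The algorithm outputs the solution of a covering LP as it is, with no integer program and no rounding.
Li et al.\ also state a running time of $O(mn\log n)$ for $n$ nodes and $m$ edges, although their proof gives only polynomial time.
We do not prove this bound.
Using a recent LP solver, we come within a polylogarithmic factor of it with a randomized algorithm.
\end{abstract}

\section{Introduction}

Security games ask how a defender should divide a limited resource among targets when the attacker strikes where it hurts most~\cite{Tam11}.
When the targets are the nodes of a network, both protection and damage can travel along the edges.
Li, Tran-Thanh and Wu~\cite{LTW20} introduced a model with these two features.
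In their model the defender often has two ways to prevent the same loss.

\begin{example}
A fire that starts in district $u$ may reach the adjacent district $v$.
The city can keep enough engines near $u$ to put the fire out at once, or enough near $v$ to stop it at the border.
Half of each is of no use.
\end{example}

We derive the main result of~\cite{LTW20} directly from these alternatives:
\begin{itemize}
\item two alternatives can represent the two endpoints of an edge, so the problem contains vertex cover;
\item if the fractions to which two alternatives are supplied add up to $2$, then one of them is supplied in full, so a linear inequality can replace the choice at the cost of a factor $2$.
\end{itemize}

\subsection{Related Work}

The closest work is~\cite{LTW20}, which contains the only earlier proofs that we know of.
After solving two special cases as a warm-up, that paper proves hardness of the general problem from MAX-DNF.
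The reduction has variable, clause and connector nodes and thresholds on two scales, and its analysis transforms strategies into a canonical form.
The $2$-approximation divides the nodes into three classes, formulates an integer program with indicator variables, and relaxes it.
It then rounds the indicators and doubles the resources.
We keep two of its ideas, the binary search on the defending result and the doubling, but we use none of its results.

Bai et al.~\cite{BLY21} reduce vertex cover to a related defending problem, in which the losses of all nodes reached by an attack are added up.
They also give a bi-criteria lower bound of $2$ under the Unique Games Conjecture.
Thus the use of vertex cover in this area is not new.
However, their reduction relies on the addition of losses and uses no sharing, whereas the present problem without sharing is solvable in polynomial time~\cite{LTW20}.

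Our linear inequality is an elementary disjunctive cut in the sense of Balas~\cite{Bal79}, scaled by $2$.
The factor $2$ arises as it does for the vertex cover LP~\cite{Hoc82}.
Our faster algorithm borrows the standard devices of guessing part of an optimal solution~\cite{Sah75} and writing constraints for the residual requirements~\cite{CFLP00}.

\subsection{Our Results}

Let $\opt(R)$ be the smallest gain to which the attacker can be held with resource $R$.
As in~\cite{LTW20}, approximation is measured by resource augmentation: an algorithm is \emph{$k$-approximate} if, using resource $R$, it holds the attacker to at most $\opt(R/k)$.
We prove the following theorems.

\begin{theorem}[Problem Hardness]\label{th:hardness}
Deciding whether $\opt(R)=0$ is \NP-hard, even if all weights, thresholds and values are $0$ or $1$.
Moreover, for every constant $k\geq 1$, a polynomial time $k$-approximate algorithm yields a polynomial time $k$-approximation for minimum vertex cover.
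\end{theorem}

\begin{theorem}[Approximation Algorithm]\label{th:approx}
The network defending problem has a deterministic polynomial time $2$-approximate algorithm.
On a network with $n$ nodes and $m$ edges, it solves $O(\log n)$ covering LPs, each with $n$ variables and at most $n+2m$ covering constraints.
\end{theorem}

Theorem~\ref{th:hardness} contains Theorem~1.3 and Corollary~4.1 of~\cite{LTW20} (we use the numbering of the arXiv version).
Theorem~\ref{th:approx} is their Theorem~1.4, except that the latter states a running time of $O(mn\log n)$.
The proof given there solves an LP for each candidate result and concludes only that the time is polynomial.
We know of no exact LP solver that would supply the stated bound, and we do not prove that bound either.
The following supplement comes close to it.
Here $\Ot$ hides factors polylogarithmic in the size of the instance and in $1/\epsilon$, and time is counted in operations on real numbers.

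\begin{theorem}[Running Time]\label{th:fast}
With the covering LP solver of~\cite{DK26}, the problem has
\begin{enumerate}
\item[(a)] a deterministic $(2+\epsilon)$-approximate algorithm running in $\Ot(m/\epsilon)$ time, for every $\epsilon\in(0,1)$;
\item[(b)] a randomized algorithm running in $\Ot(mn)$ time that is $2$-approximate with probability at least $1-1/n$.
\end{enumerate}
\end{theorem}

For instance, part (a) gives ratio $2+n^{-0.9}$ within $O(mn\log n)$ time.
The proofs of Theorems~\ref{th:hardness} and~\ref{th:approx} do not depend on this supplement or on~\cite{DK26}.

\section{Model Description}

We recall the model of~\cite{LTW20}.
The network is a connected undirected graph $G(V,E)$ with $n\geq 2$ nodes and $m$ edges, and $N(u)$ is the set of neighbors of $u$.
Each edge has a weight $w_{uv}$.
Each node has thresholds $\lb_u\leq\ub_u$ and values $g'_u\leq g_u$.
These numbers and the total resource $R$ are nonnegative rationals.

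\begin{definition}[Strategy and Defending Power]
A \emph{strategy} is a vector $r\in\mathbb{R}_{\geq 0}^V$.
It uses resource $|r|:=\sum_u r_u$, and it gives node $u$ the \emph{defending power}
\[
\textstyle p_u=p_u(r):=r_u+\sum_{v\in N(u)}w_{uv}\, r_v .
\]
\end{definition}

An attack on $u$ gains $g_u$ if $p_u<\lb_u$.
It gains $g'_u$ if $\lb_u\leq p_u<\ub_u$ and some $v\in N(u)$ has $p_v<\lb_v$.
In all other cases it gains $0$.
The \emph{defending result} of $r$ is the largest gain of an attack on one node, so it lies in $\mathcal{G}:=\{0\}\cup\{g_u,g'_u:u\in V\}$.
The problem is to minimize the result subject to $|r|=R$, and $\opt(R)$ is the minimum.
Extra resource never increases a gain, so it suffices to find strategies with $|r|\leq R$.

\section{Hardness Results}\label{sec:hardness}

We reduce from vertex cover: given a graph $H$ on vertices $1,\ldots,h$ and an integer $R$, decide whether some set of at most $R$ vertices meets every edge.
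This problem is \NP-hard~\cite{Kar72}.

\paragraph{Reduction.}
For each vertex $i$, create a path $a_i,b_i,c_i$ whose two edges have weight $1$.
For each edge $ij$ of $H$ with $i<j$, join $a_i$ to $c_j$ with weight $0$.
To make the network connected, also join $b_i$ to $b_{i+1}$ with weight $0$ for $i<h$.
Set $\ub=1$ at all nodes, $g=g'=1$ at the nodes $a_i$, and $\lb=1$ at the nodes $c_i$.
All other values and lower thresholds are $0$.

Only an attack on some $a_i$ can gain anything, and only a node $c_j$ can be below its lower threshold.
Hence a strategy has result $0$ if and only if
\begin{equation}\label{eq:vc}
p_{a_i}\geq 1\quad\text{or}\quad p_{c_j}\geq 1\qquad\text{for every edge $ij$ of $H$ with $i<j$.}
\end{equation}

Given a vertex cover, put one unit on $b_i$ for each vertex $i$ in it.
Then $p_{a_i}=p_{c_i}=1$ for these $i$, and \eqref{eq:vc} holds.
Conversely, let $r$ satisfy \eqref{eq:vc}.
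Both $p_{a_i}$ and $p_{c_i}$ are at most the total resource on path $i$.
So the paths holding at least one unit form a vertex cover, and there are at most $|r|$ of them.
Thus $\opt(R)=0$ exactly when $H$ has a vertex cover of size at most $R$, which proves \NP-hardness.

\paragraph{Hardness of Approximation.}
Run a $k$-approximate algorithm on this network with $R=kt$ for each $t=0,\ldots,h$.
When $t$ is the minimum size of a vertex cover, $\opt(R/k)=0$.
The output then has result $0$ and gives a cover of size at most $kt$.
The smallest cover found is therefore a $k$-approximation, and Theorem~\ref{th:hardness} is proved.

\medskip
It is \NP-hard to approximate vertex cover within any constant below $1.36$~\cite{DS05}, and within any constant below $2$ if the Unique Games Conjecture holds~\cite{KR08}.
Also, an algorithm whose result is within a finite factor of $\opt(R)$ decides whether $\opt(R)=0$.
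We obtain the following.

\begin{corollary}
Unless $\mathsf{P}=\mathsf{NP}$, no polynomial time algorithm approximates the defending result within a finite factor without extra resource, and none is $k$-approximate for a constant $k<1.36$.
Under the Unique Games Conjecture, $1.36$ can be replaced by $2$.
\end{corollary}

A recent preprint~\cite{Ope26}, which we have not checked, states that vertex cover is \NP-hard to approximate within every constant below $2$.
By Theorem~\ref{th:hardness}, that result would remove the conjecture from the corollary.

\section{Resource Augmentation Algorithms}\label{sec:approx}

We first prove Theorem~\ref{th:approx}, and then turn to the running time.

\subsection{A $2$-Approximation without Rounding}

\paragraph{Demands.}
A \emph{demand} $(u,\lambda,v,\mu)$ is the condition ``$p_u\geq\lambda$ or $p_v\geq\mu$''.
For $\alpha\in\mathcal{G}$, let
\[
D_\alpha:=\{(u,\lb_u,u,\lb_u): g_u>\alpha\}\ \cup\ \{(u,\ub_u,v,\lb_v): g'_u>\alpha,\ v\in N(u)\}.
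\]
A strategy has result at most $\alpha$ if and only if it meets all demands in $D_\alpha$.
Indeed, a gain of $g_u>\alpha$ in the first case of the attack rule violates a demand of the first kind, and a gain of $g'_u>\alpha$ in the second case violates one of the second kind.
Conversely, a violated demand of the first kind lets the attacker gain $g_u>\alpha$, and one of the second kind lets the attacker gain at least $g'_u>\alpha$.

\paragraph{Linear Program.}
For any set $D$ of demands, let $\lp(D)$ be the following program in the variables $r\geq 0$:
\begin{align*}
\text{min.}\quad & |r|\\
\text{s.t.}\quad & \frac{p_u(r)}{\lambda}+\frac{p_v(r)}{\mu}\geq 2,\qquad \forall (u,\lambda,v,\mu)\in D\text{ with }\lambda,\mu>0.
\end{align*}
The omitted demands, which have $\lambda\leq0$ or $\mu\leq0$, are met by every strategy.

\begin{lemma}\label{lem:main}
Every feasible solution of $\lp(D)$ meets $D$.
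If a strategy $r$ meets $D$, then $2r$ is feasible for $\lp(D)$.
\end{lemma}

\begin{proof}
If two ratios add up to at least $2$, then one of them is at least $1$.
If one of them is at least $1$ at $r$, then it is at least $2$ at $2r$, and the other is nonnegative.
\end{proof}

\paragraph{Algorithm.}
Find the smallest $\alpha\in\mathcal{G}$ for which $\lp(D_\alpha)$ has value at most $R$, and output an optimal solution of this program.
Binary search applies, because $D_\alpha$ shrinks as $\alpha$ grows and is empty for $\alpha=\max\mathcal{G}$.
By the first part of Lemma~\ref{lem:main}, the output has result at most $\alpha$.
By the second part, applied to an optimal strategy with resource $R/2$, we have $\alpha\leq\opt(R/2)$.
Since $|\mathcal{G}|\leq 2n+1$ and $|D_\alpha|\leq n+2m$, and LPs are solvable in polynomial time~\cite{Kha79}, Theorem~\ref{th:approx} follows.

\subsection{Running Time}

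To prove Theorem~\ref{th:fast} we solve the programs approximately.
We use the following result of Diakonikolas and Kornowski; see Theorem~1.1 of~\cite{DK26}, the operation count after it, and Section~1.2 there.

\begin{theorem}[Covering LP Solver~\cite{DK26}]\label{th:solver}
Let $A$ be a nonnegative $\ell\times n$ matrix without zero rows or columns, and let $\epsilon\in(0,1)$.
A deterministic algorithm finds a feasible solution of $\min\{|x|:Ax\geq\mathbf{1},\,x\geq0\}$ within a factor $1+\epsilon$ of the optimum.
It accesses $A$ through $\Ot(1/\epsilon)$ products of $A$ or $A^\top$ with a vector, and performs $\Ot((\ell+n)/\epsilon)$ further operations.
\end{theorem}

The matrix of $\lp(D)$ is a product $A=QW$, where $W$ maps $r$ to $p(r)$ and $Q$ has at most two nonzero entries per row.
If $|D|=O(m)$, each product with a vector therefore takes $O(m)$ time.
No row of $A$ is zero, as $W$ has unit diagonal, and zero columns can be read off $A^\top\mathbf{1}$ and dropped.
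(If there are no rows, the solution is $0$.)
So we can solve $\lp(D)$ within a factor $1+\epsilon$ in $\Ot(m/\epsilon)$ time.

Both algorithms below run a binary search on $\mathcal{G}$, with a test that accepts $\alpha$ only when it finds a strategy that meets $D_\alpha$ and uses at most $R$.
The value $\max\mathcal{G}$ is accepted with $r=0$.
The search ends at an accepted value whose predecessor, if any, was rejected.
Hence the output is $k$-approximate provided that no tested $\alpha\geq\opt(R/k)$ is rejected.

\paragraph{Ratio $2+\epsilon$.}
Test $\alpha$ by solving $\lp(D_\alpha)$ within a factor $1+\epsilon/2$.
If $\alpha\geq\opt(R/(2+\epsilon))$, then by Lemma~\ref{lem:main} the solution uses at most $(1+\epsilon/2)\cdot 2R/(2+\epsilon)=R$.
This proves part (a).

\paragraph{Ratio $2$.}
A correctly guessed part of the optimal strategy need not be doubled, and this saving pays for the error of the solver.
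Assume $R>0$, let $\rho=R/2$, and let $r^*$ be an optimal strategy with $|r^*|=\rho$.
A \emph{round} consists of independent trials $t=1,\ldots,2n$.
Trial $t$ sets $\delta=t/(2n)$ and does the following.
\begin{enumerate}
\item Pick a uniformly random node $z$, and let $s$ be the strategy with $\delta\rho$ on $z$ and $0$ elsewhere.
\item Form $D=\{(u,\lambda-p_u(s),v,\mu-p_v(s)):(u,\lambda,v,\mu)\in D_\alpha\}$.
\item Compute a solution $x$ of $\lp(D)$ within a factor $1+\delta/2$, and accept if $|s+x|\leq R$.
\end{enumerate}
By Lemma~\ref{lem:main}, $x$ meets $D$, so $s+x$ meets $D_\alpha$.

Suppose that $\alpha\geq\opt(\rho)$.
If $r^*_z\geq\delta\rho$, then $r^*-s$ is a strategy that meets $D$.
In this case the trial accepts, since Lemma~\ref{lem:main} gives
\[
|s+x|\leq\delta\rho+(1+\delta/2)\cdot2(1-\delta)\rho=(2-\delta^2)\rho\leq R .
\]
Let $\pi_t$ be the probability that $r^*_z\geq\delta\rho$ in trial $t$.
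Then
\[
\sum_{t=1}^{2n}\pi_t=\frac1n\sum_{z\in V}\left\lfloor\frac{2n\,r^*_z}{\rho}\right\rfloor\geq\frac{2n-n}{n}=1 ,
\]
so a round has no accepting trial with probability at most $\prod_t(1-\pi_t)\leq 1/e$.
We reject $\alpha$ only after $\lceil2\ln(2n+1)\rceil$ such rounds.
At most $2n+1$ values are tested, so the probability of rejecting any $\alpha\geq\opt(\rho)$ is at most $1/(2n+1)$.
A round takes $\sum_{t=1}^{2n}\Ot(mn/t)=\Ot(mn)$ time, and the search uses $O(\log^2n)$ rounds.
This proves part (b) of Theorem~\ref{th:fast}.

\section{Conclusion}

A target defending result amounts to a list of demands with two alternatives each.
Such demands encode vertex cover, and each can be replaced by one linear inequality at the price of doubling the resource.
This gives short proofs of the hardness and the polynomial time $2$-approximation of~\cite{LTW20}.
It also gives the constant factor hardness that they expected, and shows under the Unique Games Conjecture that their ratio cannot be improved.

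We leave open whether ratio exactly $2$ can be achieved in $O(mn\log n)$ time.
Our algorithm for this ratio needs randomization and additional logarithmic factors.

\end{document}
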